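\documentclass[10pt,technote,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HK}{\mathcal{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sG}{\mathsf{G}}

\title{Han--Kobayashi Coding Is Suboptimal for Some Layered Erasure Interference Channels without CSI at Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the two-user layered erasure interference channel, whose four links fade independently and whose states are known only to the receivers. The known capacity results for this model are achieved by single-letter Han--Kobayashi coding. We prove that this scheme is not optimal in general, and that no fixed multi-letter extension of it is. There is a number $q$ of binary layers such that, for every $m$, some $q$-layer channel has a capacity region strictly larger than the Han--Kobayashi region over $m$ channel uses, with arbitrary inputs, auxiliary variables and time sharing. The channel depends on $m$, and the gap obtained is positive but very small.
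\end{abstract}

\section{Introduction}
The Han--Kobayashi (HK) scheme~\cite{HK} is within one bit of the capacity of the static two-user Gaussian interference channel~\cite{ETW}, and it is exactly optimal for the deterministic model of that channel~\cite{EGC,BT}. The layered erasure model extends the deterministic one to fast fading without channel state information (CSI) at the transmitters. Tse and Yates solved its broadcast version~\cite{TY}. After partial results in~\cite{ASCP}, Zhu and Guo solved the one-sided interference channel for every fading law~\cite{ZG}. For two-sided interference, Vahid \emph{et al.} settled the weak and strong regimes of the symmetric single-layer channel~\cite{VMAZ}. Zhu~\cite{Zhu} derived an outer bound for any number of layers and matched it under stochastically weak and stochastically strong interference. For Gaussian fading with a finite logarithmic Jensen gap, rate splitting is optimal to within a constant~\cite{SKD}.

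Each of these interference results is achieved by single-letter rate splitting. It is therefore natural to expect that the general case, left open in~\cite{Zhu}, needs only a better converse and a better choice of HK inputs. We show that this is false: the inner bound itself has to change.

The closest earlier result is that of Nair, Xia and Yazdanpanah~\cite{NXY}. They found discrete memoryless Z-channels on which two-letter HK coding beats single-letter HK coding, and we follow them in comparing weighted sum rates across block lengths. Their channels have specially chosen transition probabilities. Here the channel is linear, scalar and free of input constraints, and only the laws of four integers can be chosen. The counterexample in~\cite{GHK} concerns Gaussian inputs, whereas we allow all inputs.

The gain has a simple source. Suppose that user~2 sends a bit which equals one with small probability $a$, and that the interference consists of biased bits of user~1. While the interference has full support, the bit conveys $O(a)$ information. Now let user~2 repeat its bit $n$ times, and let user~1 never send the all-ones word of length $n$. An all-ones output then identifies the bit, and the information has order $a\log(1/a)$, an effect familiar from capacity per unit cost~\cite{Verdu}. For large $n$ this costs user~1 almost nothing, while for a fixed short block it is expensive. The main work is to make a linear channel reward biased inputs at all. We do so with rare fading states and a system of equations over $\mathbb{F}_2$. Forcing the structure of a code by such equations is in the spirit of the network coding examples in~\cite{DFZ}.

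Section~\ref{sec:model} fixes the model and Section~\ref{sec:main} states the result. Section~\ref{sec:channel} constructs the channel, Section~\ref{sec:proof} proves the theorem, and Section~\ref{sec:end} concludes.

\section{Model and Notations}\label{sec:model}
At time $i$ the transmitters send $\W[i],\X[i]\in\mathbb{F}_2^q$. The coordinates are called layers and are counted from the top. We write $\W^l$ for the top $l$ layers, and vectors of different lengths are added with their bottom layers aligned. The outputs are
\begin{equation}\label{eq:model}
\Y=\W^{N_{11}}\oplus\X^{N_{21}},\qquad \Z=\W^{N_{12}}\oplus\X^{N_{22}}.
\end{equation}
The four processes $N_{tr}[i]\in\{0,\dots,q\}$ are mutually independent and i.i.d.\ over time. Each receiver knows its two incoming states, and the transmitters know only the laws. The capacity region is $\mathcal{C}$. Logarithms are binary, and all entropies and mutual informations are conditioned on the states.

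Consider blocks of $m$ channel uses, again denoted by $\W,\X,\Y,\Z$, and a law $p(Q)p(U_1,\W|Q)p(U_2,\X|Q)$. Put
\[
\sA_1=I(\W;\Y|U_1,U_2,Q),\quad \sD_1=I(\W;\Y|U_2,Q),\quad
\sE_1=I(\W,U_2;\Y|U_1,Q),\quad \sG_1=I(\W,U_2;\Y|Q),
\]
and define $\sA_2,\sD_2,\sE_2,\sG_2$ by exchanging the users. The $m$-letter HK region $\HK_m$ is the closure of the set of nonnegative pairs which, for some such law, satisfy
\begin{equation}\label{eq:HK}
\begin{gathered}
mR_k\le \sD_k\ \ (k=1,2),\qquad m(R_1+R_2)\le\min\{\sA_1+\sG_2,\ \sA_2+\sG_1,\ \sE_1+\sE_2\},\\
m(2R_1+R_2)\le \sA_1+\sG_1+\sE_2,\qquad m(R_1+2R_2)\le \sA_2+\sG_2+\sE_1 .
\end{gathered}
\end{equation}
This is the form given in~\cite{CMGE}, and $\HK_m\subseteq\mathcal{C}$ for every $m$.

For independent input blocks let
\[
y=H(\Y),\quad z=H(\Z),\quad v_1=H(\W^{N_{12}}),\quad v_2=H(\X^{N_{21}}),\quad v_0=H(\X^{(N_{22}-N_{12})^+}),
\]
where each truncation is applied time by time. We shall work with
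\begin{equation}\label{eq:J}
J_1=y+v_0-v_1-2v_2,\qquad J_2=z-v_1-v_2 .
\end{equation}

\section{Main Results}\label{sec:main}
\begin{theorem}\label{thm:main}
There is an integer $q$ with the following property. For every $m\ge1$ there are laws of the four independent links on $\{0,\dots,q\}$, an integer $n$, and $\beta>0$ such that
\begin{equation}\label{eq:main}
\max_{\HK_n}\,\big[(2+\beta)R_1+(1+\beta)R_2\big]>\max_{\HK_m}\,\big[(2+\beta)R_1+(1+\beta)R_2\big].
\end{equation}
In particular, $\HK_m\ne\mathcal{C}$ for this channel.
\end{theorem}

\begin{remark}
We have $\HK_k\subseteq\HK_m$ when $k$ divides $m$. Applying the theorem to $m!$ therefore gives one channel on which $\HK_1,\dots,\HK_m$ are all suboptimal. The closure of $\bigcup_m\HK_m$ is always $\mathcal{C}$, by Ahlswede's limiting expression~\cite{Ahl}. So this union cannot be cut off at a block length that depends only on $q$.
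\end{remark}

\begin{remark}
Channel~\eqref{eq:model} belongs to the injective semi-deterministic class of Telatar and Tse~\cite{TT}, once the states are regarded as part of the interference. With constant states, $\HK_1=\mathcal{C}$ by~\cite{EGC}. Theorem~\ref{thm:main} shows that this exact result does not survive fading.
\end{remark}

\begin{remark}
The theorem concerns a weighted sum rate on specially constructed channels, and the gap is very small. It does not decide whether HK coding is optimal under the stochastically moderate condition of~\cite{Zhu}, or whether it always achieves the sum capacity.
\end{remark}

\section{More Discussion: Rare Fading States as Input Costs}\label{sec:channel}
We construct a channel that is almost always in a simple default state. To first order, its rare states act as a cost on the input laws.

\subsection{Clusters and Tests}
Layers will be labelled \emph{pivot}, \emph{parity} or \emph{free}. A pair of independent single-letter inputs is \emph{regular} if, given the layers above it, every pivot layer is uniform and every parity layer is determined. A \emph{cluster} is a run of at most seven pivot or parity layers of one user, and its \emph{pattern} is its sequence of labels. A \emph{mask} is a cluster with pattern (pivot, parity).

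A \emph{test} places a cluster of $\W$ against a cluster of $\X$ at a specified shift. Their overlap is the \emph{window}. The test is \emph{passed} if the sum of the inputs on the window is uniform, given the layers of both inputs above the window.

\begin{lemma}\label{lem:rigid}
There is a finite list of clusters, including two designated masks for each user, and a finite list of tests, with the following properties.
\begin{enumerate}
\item[(i)] The clusters can be given independent uniform laws on linear subspaces, consistent with their patterns, so that all tests are passed.
\item[(ii)] In every regular pair that passes all tests, the two designated masks of each user have the forms $(u,\,f)$ and $(u,\,u\oplus f)$, in some order. Here $u$ is the pivot bit of the mask and $f$ is some function of the layers above it.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:rigid}. Part (ii) covers nonlinear inputs. If a pair of bits $(u_1,u_2)$ is received on top of these two masks, the receiver learns $u_2$ in one case and $u_1\oplus u_2$ in the other. This will let us reward the law $\pi$ of the pair by
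\begin{equation}\label{eq:Psi}
\Psi_r(\pi)=r\big[H(u_2)+H(u_1\oplus u_2)-2\big]+1-H(u_2|u_1).
\end{equation}
We write $\Psi_r^*=\max_\pi\Psi_r(\pi)$.

\subsection{The Layout}
Each input begins with padding: one layer for $\W$ and $P$ layers for $\X$. From now on, layers are numbered from the end of the padding, $\W^l$ and $\X^l$ refer to this numbering, and
\[
N_{1r}=1+n_{1r},\qquad N_{2r}=P+n_{2r},\qquad n_{tr}\ge0 .
\]
Layers 1 and 2 of each input are free and form its \emph{free block}. The rest is laid out as follows.
\begin{itemize}
\item In $\X$, the free block is followed, for each cluster in turn, by 7 parity layers, the cluster, and 7 pivot layers. One more parity layer follows, and its index is $K$. Layers $K+1,\dots,2M+K$ are pivots and form the \emph{tail}.
\item In $\W$, the free block is followed by $K$ pivot layers. Then come, for each cluster in turn, $K$ parity layers, the cluster, and $K$ pivot layers. The index of the last layer is $M$.
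\end{itemize}
Take $P=M+1$ and $q=P+2M+K+2$. These are absolute constants. The unlabelled layers play no role.

An input is \emph{standard} if its clusters have the laws of Lemma~\ref{lem:rigid}(i), its other pivot layers are uniform, its free block is arbitrary, all these parts are independent, and everything else is zero. For single-letter laws $\mu$ of $\W$ and $\nu$ of $\X$ with zero padding, put
\[
s_1(l)=H(\W^l),\qquad s_2(l)=H(\X^l),\qquad h_k(l)=s_k(l)-s_k(l-1),
\]
with $s_k(l)=0$ for $l\le0$. We write $\Psi_r(\mu)$ and $\Psi_r(\nu)$ for the value of~\eqref{eq:Psi} on the free block, and
\[
D(\mu)=\Psi_4^*-\Psi_4(\mu)+1-h_1(M),\qquad D_r'(\nu)=\Psi_r^*-\Psi_r(\nu).
\]
Both are nonnegative.

\subsection{The Fading Laws}
In the \emph{default law}, $n_{11}$ and $n_{12}$ are uniform on $\{1,M\}$, $n_{21}=0$ and $n_{22}=1$. With zero padding, receiver~1 then sees $\W^{n_{11}}$. Receiver~2 sees $\W^{n_{12}}$ with the single bit $X_1$ added to its last layer.

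Consider independent input blocks of length $m$ with zero padding. Let $I_0$ be $I(\X;\Z)$ under the default law, and let $\nu_i$ be the law of $\X[i]$. Let $\mu_i$ be the random conditional law of $\W[i]$ given $(n[j],\W^{n[j]}[j])_{j\ne i}$, where the $n[j]$ are i.i.d.\ uniform on $\{1,M\}$.

\begin{proposition}\label{prop:embed}
For all $r\ge2$, $\omega>0$ and $\eta>0$, there are a function $F(\mu,\nu)$, a constant $C_0$, and link laws indexed by small $\gamma\ge0$, equal to the default law at $\gamma=0$, such that the following holds. For each block length $m$, uniformly over independent inputs with zero padding,
\begin{equation}\label{eq:expand}
J_1=\gamma\sum_{i=1}^m\E F(\mu_i,\nu_i)+O(\gamma^2),\qquad J_2=I_0+O(\gamma).
\end{equation}
Moreover, for all $\mu$ and $\nu$,
\begin{equation}\label{eq:Fbound}
F(\mu,\nu)\le C_0-D(\mu)-\omega D'_r(\nu)+\eta ,
\end{equation}
and $F=C_0-D-\omega D'_r$ for standard inputs.
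\end{proposition}

\begin{IEEEproof}
\emph{Step 1: expansion.} We perturb each link by moving probability mass proportional to $\gamma$. Then $J_1$ and $J_2$ are polynomials in $\gamma$ with uniformly bounded coefficients. At $\gamma=0$ we have $y=v_1$ and $v_0=v_2=0$, so $J_1=0$ and $J_2=I_0$.

The linear term of $J_1$ comes from changing one link at one time $i$. At the other times, the observations in $y$ and $v_1$ are default truncations of $\W$, and those in $v_0$ and $v_2$ are trivial. The chain rule gives~\eqref{eq:expand}, where $F$ is the derivative of $J_1$ at $\gamma=0$ for block length one.

We use four kinds of moves. Write $y(n,l)=H(\W^n\oplus\X^l)$, and note that $v_0$ observes $\X$ down to layer $n_{22}-n_{12}-1$. Per unit of mass, the contributions to $F$ are
\[
\begin{array}{lll}
\text{(a)}& n_{11}:M\to l& s_1(l)-s_1(M),\\
\text{(b)}& n_{12}:M\to l& s_1(M)-s_1(l),\\
\text{(c)}& n_{22}:1\to l+2& \tfrac12s_2(l)+\tfrac12s_2(l+1-M),\\
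\text{(d)}& n_{21}:0\to l& \tfrac12[y(1,l)-s_1(1)]+\tfrac12[y(M,l)-s_1(M)]-2s_2(l).
\end{array}
\]
Any nonnegative combination can be realized. Moves (a) and (b) with $0\le l<M$ give every linear function of $h_1$. We may thus cancel or prescribe all terms linear in $h_1$, and we omit them, together with constants, in the next two steps.

\emph{Step 2: linear terms in $h_2$.} Counting the bottom $k$ output levels by their number gives the cut bound
\begin{equation}\label{eq:cut}
y(n,l)\le k+s_1(n-k)+s_2(l-k).
\end{equation}
Its slack is called the \emph{loss}. A \emph{null term} is a continuous nonpositive function that vanishes on regular pairs.

Move (c) gives $+s_2(l)$ for every $l\le K$. Now let $l\le K$ be a parity layer of $\X$. Apply~\eqref{eq:cut} to $y(1,l)$ with $k=0$ and to $y(M,l)$ with $k=l$. Both are equalities for regular pairs, the second because the last $K$ layers of $\W$ are pivots. So move (d) gives $-\tfrac32s_2(l)$ plus a null term. In particular, both $s_2(3)$ and $-s_2(3)$ are available up to null terms.

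Consequently we can realize, up to a null term, a function
\[
\Phi=\sum_{k,l}\theta_k(l)h_k(l)
\]
with $\theta>0$ on pivot layers, $\theta<0$ on parity layers and $\theta=0$ on free layers. Indeed, on layers $l\le K$ of $\X$ take $\theta=1,-1,0$ respectively. Summation by parts gives a combination of the $s_2(l)$ whose negative coefficients occur only at parity layers. For the tail, use move (c) with $l=2M+K$ and subtract $s_2(K)$.

\emph{Step 3: tests.} Consider a test whose window has length $\lambda$ and starts at layer $s$ of $\W$ and layer $t$ of $\X$. Besides the tests of Lemma~\ref{lem:rigid}, we allow a free block to be placed exactly against a mask of the other user. The state $(n_{11},n_{21})=(M,l)$ with $l=M-s+t$ produces this alignment, and $l$ lies in the tail. The layout has two properties.
\begin{itemize}
\item At each level above the window, at least one user has a parity layer or is absent. Above the cluster of $\W$, its $K$ parity layers reach the top of $\X$, or $\W$ is absent. If the cluster of $\W$ starts first, its initial part lies against the 7 parity layers before the cluster of $\X$.
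\item At each level below the window, at least one user has a pivot. If the cluster of $\X$ ends first, its 7 trailing pivots cover the rest of the cluster of $\W$. The $K$ trailing pivots of $\W$ then reach the tail of $\X$.
\end{itemize}
For a regular pair, the outputs above the window therefore determine both inputs there, and each output below the window is uniform given those above it. Hence the loss $\ell$ in~\eqref{eq:cut} for $y(M,l)$, with $k=M-s+1$, satisfies
\begin{equation}\label{eq:loss}
\ell=\lambda-H(\text{sum on the window}\mid\W^{s-1},\X^{t-1})\qquad\text{for regular pairs.}
\end{equation}
For $y(1,l)$ take $k=1$, which gives zero loss for regular pairs. Move (d) thus contributes
\[
\tfrac12s_2(l-1)+\tfrac12s_2(t-1)-2s_2(l)-\tfrac12\ell
\]
plus a null term. Since $t\neq2$, the coefficients of $h_2(1)$ and $h_2(2)$ are equal. We cancel them by a multiple of $\pm s_2(3)$.

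\emph{Step 4: assembly.} Add all tests of Lemma~\ref{lem:rigid} and a multiple of $\Phi$ large enough to fix the sign of the linear coefficient on every pivot and parity layer. After subtracting a constant, we obtain a continuous function $F_{\rm hard}\le0$. It vanishes exactly on the set $\mathcal{F}$ of regular pairs that pass all tests of Lemma~\ref{lem:rigid}. Standard inputs belong to $\mathcal{F}$.

Next place the free block of $\W$ against each designated mask of $\X$, with weight $8$. Place the free block of $\X$ against each designated mask of $\W$, with weight $2\omega r$. Add $-h_1(2)$ and $\omega[s_2(1)-s_2(3)]$, and call the sum $F_{\rm soft}$. On $\mathcal{F}$, by Lemma~\ref{lem:rigid}(ii) and~\eqref{eq:loss}, the two losses of a free block $(u_1,u_2)$ are $1-H(u_2)$ and $1-H(u_1\oplus u_2)$. All $h_k(l)$ outside the free blocks are constant on $\mathcal{F}$. So, for some constant $C$,
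\[
F_{\rm soft}=C-D-\omega D'_r\quad\text{on }\mathcal{F}.
\]
Both sides are continuous on the compact set of all pairs of laws. For large $\Lambda$, it follows that $\Lambda F_{\rm hard}+F_{\rm soft}\le C-D-\omega D_r'+\eta$ everywhere. Up to a constant, the left side is a realizable $F$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Preliminary Lemmas}
\begin{lemma}\label{lem:HK}
Let $\beta>0$ and $B=(1+\beta)\E\max(N_{11},N_{21})+\E N_{12}$. If $n_{12},n_{21}\ge0$ always, then every pair in $\HK_m$ satisfies
\[
(2+\beta)R_1+(1+\beta)R_2\le B+\frac1m\max\,(J_1+\beta J_2),
\]
where the maximum is over independent input blocks with zero padding.
\end{lemma}

\begin{IEEEproof}
Given $(Q,U_1,U_2)$ the inputs are independent. Let a bar denote the average over this conditioning. Then
\begin{equation}\label{eq:terms}
\begin{aligned}
\sA_1&=\bar y-\bar v_2,&\qquad \sG_1&\le m\E\max(N_{11},N_{21})-\bar v_2,\\
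\sA_2&=\bar z-\bar v_1,& \sE_2&\le m\E N_{12}+\bar v_0-\bar v_1 .
\end{aligned}
\end{equation}
The last bound holds because all but the bottom $N_{12}$ levels of $\Z$ contain only $\X$. Add the bound $\sA_1+\sG_1+\sE_2$ in~\eqref{eq:HK} to $\beta$ times the bound $\sA_2+\sG_1$. This proves the claim with unrestricted padding.

Let $p_1,p_2$ be the entropies of the two padding blocks. Conditioning on the padding lowers $v_1$ and $v_2$ by exactly $p_1$ and $p_2$. It lowers $y$ and $z$ by at most $p_1+p_2$, and $v_0$ by at most $p_2$. So it does not lower $J_1$ or $J_2$ on average. Finally, a known padding can be subtracted.
\end{IEEEproof}

For a law $\pi$ of $(u_1,u_2)$, write $\bar c(\pi)=\min\{\mathsf{P}(u_1=0),\mathsf{P}(u_1=1)\}$.

\begin{lemma}\label{lem:Psi}
For $r\ge2$ we have $\Psi_r^*>0$ and $\Psi_r(\pi)\le\bar c\,(1-r\bar c)^+$. In particular, every maximizer has $0<\bar c<1/r$.
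\end{lemma}

\begin{IEEEproof}
Complementing $u_1$ does not change $\Psi_r$, so let $c=\mathsf{P}(u_1=1)\le1/2$. A bit $u$ with $\E(-1)^u=b$ satisfies $b^2/2\le1-H(u)\le b^2$. Put $b_j=\E[(-1)^{u_2}|u_1=j]$. The values of $b$ for $u_2$ and $u_1\oplus u_2$ are $(1-c)b_0\pm cb_1$. Hence
\[
\Psi_r\le(1-c)b_0^2\,[1-r(1-c)]+cb_1^2\,[1-rc]\le c(1-rc)^+ .
\]
The choice $b_0=0$, $b_1=1$ gives $\Psi_r\ge c-2rc^2$, which is positive for small $c>0$.
\end{IEEEproof}

The next lemma says that on a short block, a sparse input conveys order $a\log(1/a)$ only at a proportional cost to user~1.

\begin{lemma}\label{lem:sparse}
For each $m$ there is a constant $C_m$ such that the following holds for $0<a\le1/(8m)$. If $\bar c(\nu_i)\le2a$ for all $i$, then
\[
I_0\le C_m\,a\Big[1+\log\frac1a\,\sum_{i=1}^m\E D(\mu_i)\Big].
\]
\end{lemma}

\begin{IEEEproof}
Put $\delta=\Psi_4^*/2$, so that $0<\delta\le1/32$. Fix the default states. Let $p$ be the law of $V=(\W^{n_{12}[i]}[i])_{i\le m}$, and let $\pi$ be the law of $\xi=(X_1[i])_{i\le m}$. Then $\Z=V\oplus\xi$, where $\xi$ acts on the last received layer at each time. After a translation, $\mathsf{P}(\xi_i=1)\le2a$ for all $i$. Thus $\pi(0)\ge1-2ma$, and $\pi(x)\le2a$ for $x\ne0$.

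Let $e_i$ be the $i$th unit vector and $B_i=\{v:p(v\oplus e_i)<\delta p(v)\}$. Call $v$ \emph{bad for} $x$ if $p(v\oplus x)<\delta^mp(v)$. In that case, flip the coordinates in the support of $x$ in a fixed order, and stop just before the first flip that multiplies the probability by less than $\delta$. The point reached lies in the corresponding $B_i$ and has probability at least $\delta^mp(v)$. For each $i$ it is a fixed translate of $v$. Therefore
\begin{equation}\label{eq:bad}
p(\text{bad for }x)\le\delta^{-m}\sum_i p(B_i).
\end{equation}

The output law $p_Z$ satisfies $p_Z(v\oplus x)\ge\max\{\pi(0)p(v\oplus x),\pi(x)p(v)\}$. In
\[
I(\xi;\Z)=\sum_{x,v}\pi(x)p(v)\log\frac{p(v)}{p_Z(v\oplus x)},
\]
the logarithm is at most $4ma$ when $x=0$. For $x\ne0$ it is at most $1+m\log(1/\delta)$ when $v$ is not bad, and it is always at most $\log(1/\pi(x))$. Also $\pi(x)\log(1/\pi(x))\le2a\log(1/a)$ for $x\neq 0$. With~\eqref{eq:bad},
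\[
I(\xi;\Z)\le4ma+2ma\Big(1+m\log\frac1\delta\Big)+2^{m+1}\delta^{-m}a\log\frac1a\sum_ip(B_i).
\]

It remains to average $p(B_i)$ over the states. On $B_i$, one value of the last received bit at time $i$ has probability below $\delta$, given the rest of $V$. If $n_{12}[i]=1$, this means $\bar c(\mu_i)<\delta$, and then $D(\mu_i)\ge\delta$ by Lemma~\ref{lem:Psi}. If $n_{12}[i]=M$, the bit then has conditional entropy below $1/2$. Given $\mu_i$, this has probability at most $2[1-h_1(M)]\le2D(\mu_i)$. In both cases the average of $p(B_i)$ is at most $\E D(\mu_i)/\delta$.
\end{IEEEproof}

\subsection{Proof}
Fix $m$. We choose the parameters in the following order.
\begin{enumerate}
\item Let $\tau=1/C_m$. Choose $n\ge2$ so large that
\[
\Delta:=\frac1n\Big[\tau\,(3/8)^n-9n\,4^{1-n}\Big]>0 .
\]
\item Choose $r\ge8m$ with $1/\log r\le\Delta/4$. Let $a$ be the largest value of $\bar c$ among the maximizers of $\Psi_r$. By Lemma~\ref{lem:Psi}, $0<a<1/r$. Put $\kappa=\tau/(a\log(1/a))$.
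\item By compactness, choose $\omega$ so that $\omega D'_r(\nu)\ge\kappa m$ whenever $\bar c(\nu)\ge2a$.
\item Apply Proposition~\ref{prop:embed} with $\eta=\Delta/4$, and put $\beta=\kappa\gamma$.
\end{enumerate}
For a block of any fixed length, \eqref{eq:expand} gives
\begin{equation}\label{eq:S}
J_1+\beta J_2=\gamma S+O(\gamma^2),\qquad S=\sum_i\E F(\mu_i,\nu_i)+\kappa I_0 .
\end{equation}

\emph{Upper bound for $m$ letters.} If some $\bar c(\nu_i)>2a$, then $\kappa I_0\le\kappa m\le\omega D'_r(\nu_i)$. Otherwise Lemma~\ref{lem:sparse} gives
\[
\kappa I_0\le\frac1{\log(1/a)}+\sum_i\E D(\mu_i).
\]
In both cases~\eqref{eq:Fbound} yields $S/m\le C_0+\Delta/2$. By Lemma~\ref{lem:HK},
\begin{equation}\label{eq:upper}
\max_{\HK_m}\big[(2+\beta)R_1+(1+\beta)R_2\big]\le B+\gamma(C_0+\Delta/2)+O(\gamma^2).
\end{equation}

\emph{An input on $n$ letters.} Let $\pi_1$ maximize $\Psi_4$, with $c=\mathsf{P}(u_1=1)<1/4$. Let $\pi_2$ maximize $\Psi_r$, with $\mathsf{P}(u_1=1)=a$. Outside the free blocks, both inputs are standard and independent over time. The free blocks are as follows.
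\begin{itemize}
\item Those of $\W$ are i.i.d.\ with law $\pi_1$, conditioned on the event that $W_1[1],\dots,W_1[n]$ are not all one.
\item Those of $\X$ share one first bit, $X_1[1]=\dots=X_1[n]=\xi$, with $\mathsf{P}(\xi=1)=a$. Their second bits are drawn independently from $\pi_2(\,\cdot\,|u_1=\xi)$.
\end{itemize}
Every $\mu_i$ and $\nu_i$ is standard, and $D'_r(\nu_i)=0$. The free block of $\mu_i$ has law $\pi_1$ unless $W_1[j]=1$ for all $j\ne i$. That event has probability at most $c^{n-1}$, and on it $D(\mu_i)\le9$. Hence
\[
\sum_i\E F(\mu_i,\nu_i)\ge nC_0-9n\,4^{1-n}.
\]

With probability $2^{-n}$, all $n_{12}[i]$ equal $1$. In this case the output $(W_1[i]\oplus\xi)_{i\le n}$ is all ones exactly when $\xi=1$ and every $W_1[i]$ is zero. This has probability at least $a(3/4)^n$, and the posterior of $\xi$ then has divergence $\log(1/a)$ from its prior. Mutual information is the mean of this nonnegative divergence, so
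\[
I_0\ge(3/8)^n\,a\log(1/a).
\]
Together these give $S/n\ge C_0+\Delta$.

\emph{Achievability.} Let $U_1,U_2$ be independent and uniform on $(\mathbb{F}_2^q)^n$, and let $Q$ be constant. Transmit $U_1$ and $U_2$ added to the two inputs just constructed. Conditioning on $U_1,U_2$ gives translates of those inputs, and each transmitted block is uniform. So all of~\eqref{eq:terms} holds with equality, with $n$ in place of $m$. Define a rate pair by
\begin{equation}\label{eq:corner}
n(2R_1+R_2)=\sA_1+\sG_1+\sE_2,\qquad n(R_1+R_2)=\sA_2+\sG_1 .
\end{equation}
Appendix~\ref{app:corner} verifies that it satisfies the other constraints of~\eqref{eq:HK} for small $\gamma$. Thus it lies in $\HK_n$, and by~\eqref{eq:S},
\[
(2+\beta)R_1+(1+\beta)R_2=B+\frac{J_1+\beta J_2}{n}\ge B+\gamma(C_0+\Delta)-O(\gamma^2).
\]
For small $\gamma>0$ this exceeds~\eqref{eq:upper}, which proves~\eqref{eq:main}. \hfill\IEEEQED

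\section{Concluding Remarks}\label{sec:end}
The general layered erasure interference channel cannot be solved by matching an outer bound to the HK region at any block length that depends only on the number of layers. In our examples the improvement comes from nonuniform private inputs that are dependent across time. We have not determined the capacity of these channels. Nor have we shown that a single channel defeats every block length, or that the gap can be large. Whether the loss of single-letter HK coding is bounded by a universal constant, here or under Gaussian fading, is not addressed by our construction.

\appendices

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}
Number the layers of each cluster from $0$. Call a cluster \emph{linear} if there is a subspace $L$ such that, for every value of the layers above the cluster, its words form a coset of $L$. The \emph{section} $L[s,t]$ consists of the restrictions to layers $s,\dots,t$ of those words of $L$ that vanish above layer $s$. Two sections of the same length are \emph{complementary} if the whole space is their direct sum.

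Every test below has as many pivots in its window, counted over both users, as the window has levels. For a regular pair, passing it means that the input pairs on the window map bijectively to the sums, for every value of the layers above.

\subsection{Enforcing Linear Requirements}
We first show that auxiliary clusters and tests can enforce any finite list of requirements of the following kinds:
\begin{itemize}
\item[(R1)] a cluster is linear;
\item[(R2)] two sections of linear clusters of the same user, with the same pattern, are equal;
\item[(R3)] two sections of linear clusters of different users are complementary.
\end{itemize}
By this we mean two things. Every regular pair that passes the tests meets the requirements. Conversely, any subspaces that meet the requirements extend to the auxiliary clusters so that the tests are passed.

For a pivot layer $s$ and a parity layer $t>s$ of a cluster, a \emph{probe} is a cluster of the other user tested against layers $s,\dots,t$. It has a pivot at $s$, a parity layer at $t$, and the opposite label at each layer in between.

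For (R1), attach a probe to every such pair $(s,t)$. Suppose inductively that the cluster is linear on the layers above $t$. A pivot at $t$ preserves linearity, so let $t$ be a parity layer. Its value is a function $\varphi(u)$ of the preceding word $u$, possibly depending also on the layers above the cluster.

Fix a pivot $s<t$. Fix the layers above its probe and a word $x$ of that probe. There is a unique pair consisting of $d\in L[s,t-1]$ with $d_s=1$ and a probe word $x'$ such that $x\oplus x'=d$ on layers $s,\dots,t-1$. Indeed $x'_s=x_s\oplus1$, and at each later layer one of $d,x'$ is determined while the other can be chosen freely. Extend $d$ by zeros above $s$. The inputs $(u,x)$ and $(u\oplus d,x')$ are distinct and have equal sums before layer $t$. Bijectivity forces
\begin{equation}\label{eq:probe}
\varphi(u\oplus d)\oplus\varphi(u)=1\oplus x_t\oplus x'_t .
\end{equation}
The right side depends neither on $u$ nor on the layers above the cluster. As $s$ varies, the vectors $d$ form a basis of $L[0,t-1]$. So $\varphi$ is affine with a fixed linear part, which completes the induction.

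For (R2), test both sections against one common probe for each pair $(s,t)$ within them. By induction on $t$, the vector $d$ and the right side of~\eqref{eq:probe} are the same for both, so the sections agree. For (R3), copy the two sections into new clusters by (R1) and (R2), and test these against each other.

Conversely, suppose that subspaces meeting the requirements are given. Let the parity layers of each probe be zero, except that $x_t=\epsilon x_s$. Exactly one nonzero input pair has zero sum on layers $s,\dots,t-1$, and it has $x_s=1$. Choose $\epsilon$ so that its sum at layer $t$ is one. Then the test is passed, and equal sections call for the same $\epsilon$.

\subsection{The Requirements}
We use eight linear clusters on layers $0,\dots,6$, and denote each by its subspace.
\begin{itemize}
\item In $\W$, the cluster $E_0$ has its only pivot at $0$. For $d=1,2,3$, the cluster $E_d$ has pivots at $0$ and $d$ only.
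\item In $\X$, the cluster $F_0$ has its only parity layer at $6$. For $j=1,2,3$, the cluster $F_j$ has parity layers at $6-j$ and $6$ only.
\end{itemize}
Require that $E_0[0,t]$ and $F_0[6-t,6]$ be complementary for $1\le t\le6$. For $d,j\in\{1,2,3\}$, require
\[
E_d[0,d-1]=E_0[0,d-1],\quad E_d[d,6]=E_0[0,6-d],\quad F_j[0,6-j]=F_0[j,6],
\]
and also $F_3[4,6]=F_0[4,6]$. Finally, require that $E_d[0,k]$ and $F_j[6-k,6]$ be complementary, where $k=d+i+j$, for the twelve triples
\begin{align}
(d,i,j)={}&(1,0,1),(2,0,1),(3,0,1),(1,0,2),(2,0,2),(1,0,3),(3,0,3),\label{eq:first}\\
&(1,1,1),(1,2,1),(3,1,2),(2,2,2),(2,1,3).\label{eq:second}
\end{align}
We claim that these requirements are consistent, and that they force $F_2[5,6]\ne F_0[5,6]$.

All arithmetic below is in $\mathbb{F}_2$. Identify a word $u$ with $\sum_tu_t\zeta^t$ modulo $\zeta^7$. Multiplying all eight subspaces by one invertible series preserves their patterns, as well as equality and complementarity of sections. So we may assume that $E_0$ is generated by $1$. The requirements preceding~\eqref{eq:first} then say exactly the following.
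\begin{itemize}
\item $F_0$ is defined by the all-ones parity check.
\item $E_d$ is generated by $\zeta^d$ and $1+\sum_{t\ge1}\alpha_{dt}\zeta^{d+t}$, for some coefficients $\alpha_{dt}$.
\item $F_j$ is defined by two checks. The first is all ones on layers $0,\dots,6-j$. The second has some coefficient $1+T_{ij}$ at layer $6-j-i$, where $T_{0j}=1$. It is all ones below layer $6-j$, except that for $j=2$ its coefficient at layer $5$ is some $\theta$.
\end{itemize}
The claim is that $\theta=0$ is forced and is possible.

Put $S_{di}=1+\alpha_{d1}+\dots+\alpha_{di}$, with $S_{d0}=1$. In the requirement $(d,i,j)$, the generator $\zeta^d$ has syndrome $(1,\,1+T_{ij})$. The other generator has syndrome
\[
\big(S_{di},\ 1+T_{d+i,j}+S_{d,i+j}+S_{di}+\mathbf{1}_{\{j=2\}}(1+\theta)\alpha_{d,i+1}\big).
\]
Complementarity means that these two syndromes are independent, that is,
\begin{equation}\label{eq:det}
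T_{d+i,j}+S_{d,i+j}+S_{di}T_{ij}=\mathbf{1}_{\{j=2\}}(1+\theta)(S_{di}+S_{d,i+1}).
\end{equation}

Suppose that $\theta=1$. The triples~\eqref{eq:first} give $T_{dj}=1+S_{dj}$ for their pairs $(d,j)$. The first two triples in~\eqref{eq:second} then give
\[
S_{21}+S_{12}=1,\qquad 1+S_{31}+S_{13}=S_{12}.
\]
The last three give
\[
T_{42}+S_{33}+S_{31}S_{21}=0,\qquad T_{42}+S_{24}=0,\qquad 1+S_{33}+S_{24}+S_{21}(1+S_{13})=0 .
\]
Their sum is $S_{21}(1+S_{31}+S_{13})=1$, so $S_{21}S_{12}=1$. This contradicts $S_{21}+S_{12}=1$.

For $\theta=0$, take
\[
S_{13}=S_{21}=S_{32}=S_{33}=1,\qquad T_{11}=T_{31}=T_{22}=1,
\]
and let all other $S_{di}$ and $T_{ij}$ with $i\ge1$ be zero. Substitution verifies~\eqref{eq:det} for all twelve triples. This proves the claim.

Now add two linear masks to $\X$, required to equal $F_0[5,6]$ and $F_2[5,6]$. Add two linear masks to $\W$, required to be complementary to these, respectively. The subspace of a linear mask is generated by $(1,0)$ or by $(1,1)$. The two masks of $\X$ differ, so both subspaces occur for each user. The solution above extends to these four masks and to all auxiliary clusters. This proves both parts of the lemma.

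\section{Proof that~\eqref{eq:corner} Lies in $\HK_n$}\label{app:corner}
All terms are continuous in $\gamma$, so it suffices to check that the remaining constraints are strict at $\gamma=0$. There, put $\bar N=\E N_{11}=\E N_{12}$, $v=v_1/n$ and $\iota=I_0/n$. The padding layer of $\W$ gives $\bar N-v\ge1$. Receiver~2 sees the private input of user~2 only through $\xi$, so $0<\iota\le1/n<1$. Since $P\ge N_{11},N_{12}$, the HK terms divided by $n$ are
\[
\begin{array}{c|cccc}
 k&\sA_k&\sD_k&\sE_k&\sG_k\\\hline
1& v&\bar N&P&P\\
2&\iota&P+1-v&\bar N-v&P+1-v .
\end{array}
\]
Hence~\eqref{eq:corner} gives $R_1=\bar N-\iota$ and $R_2=P-\bar N+2\iota$, which are positive. The slacks in the five remaining constraints are
\[
\begin{array}{ll}
\sD_1:&\iota,\\
\sA_1+\sG_2:&1-\iota,\\
\sE_1+\sE_2:&\bar N-v-\iota,\\
\sD_2\ \text{ and }\ \sA_2+\sG_2+\sE_1:&1+\bar N-v-2\iota .
\end{array}
\]
All of them are positive.

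\end{document}
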